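\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pf}{\mathbb{P}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{On the validity of Pagel's test and Wilks' theorem under Markov models of discrete trait evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypotheses about discrete traits are routinely tested by fitting a Markov model on a phylogenetic tree and referring the likelihood ratio to a chi-square distribution.
The classical justification requires independent replicates, which comparative data do not have.
We study this practice in the large-tree limit, for any number of states and under two identifiability conditions.
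We first show that the maximum likelihood estimator of the whole rate matrix converges at the optimal rate.
We then prove that Pagel's test of correlated evolution has its nominal chi-square limit whenever two random points of the tree are far apart, however slowly the traits mix.
For general hypotheses there is a sharp threshold.
Let $L$ be the total length of the tree and $\Lambda^*$ the fastest relaxation rate of the chain.
For a class of models that includes Pagel's model and the unrestricted model, asymptotic normality and Wilks' theorem hold on trees of height at most $(1-\eps)\log L/(2\Lambda^*)$.
At height $\log L/(2\Lambda^*)$ we construct trees with equal edge lengths on which both fail, and on which Wald intervals miss the truth almost half of the time.
We apply the results to trees with bounded edges, Yule trees and coalescent point processes.
\end{abstract}

\section{Introduction}

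Comparative biologists model a discrete trait as a Markov chain running along a phylogenetic tree, and they express their questions as hypotheses about its transition rates.
Is the trait lost more readily than it is gained?
Do two traits evolve independently?
The standard answer to the second question is the likelihood ratio test of \citet{pagel}, which for binary traits is commonly referred to the $\chi^2_4$ distribution.
This calibration relies on Wilks' theorem, and the usual standard errors rely on the asymptotic normality of the \emph{maximum likelihood estimator} (MLE).
Both are classically proved for independent replicates.
A comparative data set is one realization of the chain, seen only at the leaves.

The closest earlier work is \citet{ho}, who proved that the MLE is consistent in the $2$-state symmetric model, which has a single rate.
Their error bound for $n$ leaves decays more slowly than $n^{-1/20}$, and it gives no limiting distribution.
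Their proof uses the fact that the likelihood is independent of the ancestral state.
This is a consequence of symmetry, and it is lost in the models needed for the two questions above.
For hidden Markov models on the complete binary tree with an observation at every node, \citet{weibel} proved asymptotic normality when a mixing coefficient is below $1/2$.
We know of no proof that Pagel's test has a chi-square limit.

There are reasons to doubt that the classical theory carries over.
In the Ornstein--Uhlenbeck model the optimum can be confounded with the ancestral state \citep{hoane}, and its MLE undergoes a phase transition \citep{ane} related to the threshold of \citet{ks}.
For discrete traits, \citet{maddison} and \citet{gardner} show that a few ancient changes can mislead Pagel's test.

In this paper we show that the MLE of a general rate matrix converges at the optimal rate (Theorem \ref{thm:rate}), and that Pagel's test is asymptotically exact with no condition linking the rates to the growth of the tree (Theorem \ref{thm:pagel}).
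Other hypotheses do require a condition.
Wilks' theorem holds below a logarithmic height (Theorem \ref{thm:wilks}), and it can fail exactly at that height (Theorem \ref{thm:fail}).
Section \ref{sec:model} collects properties of the model.
Section \ref{sec:main} states and proves the four theorems, and Section \ref{sec:app} checks their hypotheses for the three families of trees considered by \citet{ho}.

\section{Properties of the $k$-state model}
\label{sec:model}

A tree $\tree$ is finite, has root $\rho$ and positive edge lengths, and may have nodes of any degree.
We view its edges as line segments and write $d$ for distance.
Its total length is $L$ and its height is $H$.
A \emph{subtree} is a closed connected subset $B$.
It has length $|B|$, and its \emph{top} $r(B)$ is its point nearest to $\rho$.
The subtree formed by a point $u$ and its descendants is $\tree_u$.
Limits are taken along a sequence of trees with $L\to\infty$, which need not be nested.

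The trait takes $k\ge2$ states.
We fix a set of $p$ allowed transitions $x\to y$ that makes the chain irreducible, and give them rates $q_{xy}=e^{\theta_{xy}}$.
The rate matrix is $Q_\theta$, and $P_\theta(t)=e^{tQ_\theta}$.
The root state follows the stationary law $\nu_\theta$, and lineages evolve independently after each split.
We write $X_u$ for the state at $u$, $X_B$ for the states on a set $B$, and $Y$ for the states at the leaves.
Only $Y$ is observed, and its log-likelihood is $\ell(\theta)$.

The true value $\theta^*$ is interior to a compact set $\Theta\subset\mathbb R^p$.
Without a subscript, $Q$, $P$, $q$, $\nu$, $\Pf$ and $\E$ refer to $\theta^*$.
We write $\|\cdot\|_m$ for the $L^m(\Pf)$ norm and $\|\cdot\|=\|\cdot\|_2$.
Positive constants $c,C$ may change from line to line, and are the same for all trees in the sequence.

A function $f$ of $X_B$ is \emph{centered on $B$} if $\E[f\mid X_{r(B)}]=0$.

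\begin{lemma}\label{lem:markov}
Let $B_1,\dots,B_m$ be subtrees, any two sharing at most one point, listed by nondecreasing depth of their tops.
Given $X_{r(B_j)}$, the states on $B_j$ are independent of those on $B_1,\dots,B_{j-1}$.
In particular, functions centered on different $B_j$ are orthogonal.
\end{lemma}

Let $N_{xy}(B)$ be the number of jumps from $x$ to $y$ on $B$, and $T_x(B)$ the length spent in state $x$.
Given the state at its top, the full history on $B$ has score $S_B$ and likelihood ratio $W_B(u)$ at $\theta^*+u$, where
\[
S_B=\big(N_{xy}(B)-q_{xy}T_x(B)\big)_{x\to y},\qquad
W_B(u)=\exp\Big\{u\cdot S_B-\sum_{x\to y}(e^{u_{xy}}-1-u_{xy})q_{xy}T_x(B)\Big\}.
\]
For $\theta=\theta^*+h/\sqrt L$, the likelihood ratio of the data is
\begin{equation}\label{eq:Z}
Z(h)=e^{\ell(\theta)-\ell(\theta^*)}
=\E\Big[\frac{\nu_\theta(X_\rho)}{\nu(X_\rho)}\,W_\tree(h/\sqrt L)\,\Big|\,Y\Big].
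\end{equation}

\begin{lemma}[Moment bounds]\label{lem:mom}
\leavevmode
\begin{enumerate}
\item[(a)] $S_B$ and $W_B(u)-1$ are centered on $B$. We have $\|S_B\|^2\le C|B|$, $\|S_B\|_m^2\le C_m(1+|B|)$, and $\E e^{u\cdot S_B}\le e^{C|B||u|^2}$ for bounded $u$. If $(1+|B|)|u|^2\le1$, then
\[
\|W_B(u)-1-u\cdot S_B\|\le C(1+|B|)|u|^2 .
\]
\item[(b)] For $L\ge1$ and $\theta^*+h/\sqrt L$ in a fixed compact set, $\E[Z|\nabla\log Z|^m]\le C_m$. On each ball, $Z$ and its first three derivatives are uniformly bounded in probability.
\item[(c)] If $X_v$ can be guessed from a $\sigma$-field $\mathcal G$ with error probability at most $\delta$, then
\[
\|\E[S_B\mid\mathcal G,X_v]-\E[S_B\mid\mathcal G]\|^2\le C\delta^{1/2}(1+|B|).
\]
\end{enumerate}
\end{lemma}

Like \citet{ho}, we analyze the likelihood by cutting the tree.
Given an integer $M$, take a lowest point $v$ whose descendants have length at least $L/M$.
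Each branch below $v$ has length at most $L/M$, so some union of these branches has length in $[L/M,2L/M]$.
Remove this union, keep $v$, and repeat while possible.
Counting what is left, we obtain at most $M+1$ subtrees $B_j$ of length at most $2L/M$, which we call \emph{pieces}.
They meet only in the set $A$ of their tops, and $\rho\in A$.
Define
\[
\Delta_j=\frac{\E[S_{B_j}\mid Y,X_A]}{\sqrt L},\qquad
\Delta=\sum_j\Delta_j,\qquad V=\sum_j\Delta_j\Delta_j^\top,\qquad K=\E[V\mid X_A].
\]
By Lemma \ref{lem:mom}(a), $\Delta$, $V$ and $K$ are bounded in probability.
The next lemma is in the spirit of the results of \citet{lecam} on loss of information.

\begin{lemma}[Mixture expansion]\label{lem:expand}
Let $M\to\infty$ with $M=o(\sqrt L)$. For all fixed $t,h\in\mathbb R^p$,
\begin{gather}
V=K+o_P(1),\qquad \E[e^{it\cdot\Delta}\mid X_A]=e^{-t^\top Kt/2}+o_P(1),\label{eq:clt}\\
Z(h)=\E\big[e^{h\cdot\Delta-h^\top Vh/2}\mid Y\big]+o_P(1).\label{eq:mix}
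\end{gather}
\end{lemma}

Finally, correlations decay along a path even after conditioning on data.
The proof uses Birkhoff's contraction coefficient, as in the study of filter stability \citep{atar}.

\begin{lemma}[Conditional mixing]\label{lem:mixing}
Suppose that $q_{xy}\ge\underline q>0$ for all $x\ne y$.
For finite sets $O,A\subset\tree$, a subtree $B$ and a function $f$ of $X_B$,
\[
\|\E[f\mid X_{O\cup A}]-\E[f\mid X_O]\|\le (\#A)\,e^{-2\underline q\,d(A,B)}\|f\|.
\]
\end{lemma}

These four lemmas are proved in Appendix \ref{sec:proofs}.

\section{Convergence of the MLE and of likelihood ratio tests}
\label{sec:main}

Let $\hat\theta$ maximize $\ell$ over $\Theta$, and let $\hat I=-\nabla^2\ell(\hat\theta)$.
A \emph{linear hypothesis} with $p_0$ restrictions is the intersection $\Theta_0$ of $\Theta$ with an affine subspace of codimension $p_0$.
Equal rates, symmetric rates and independent evolution are all of this form.
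The test statistic is
\[
\LR=2\Big\{\max_\Theta\ell-\max_{\Theta_0}\ell\Big\}.
\]

We make two assumptions, and use them only to identify the parameter.
Fix $0<\underline d<\overline d$.
Consider the union of the paths from a point $r$ to three leaves below it.
Let $u$ be the most recent common ancestor of the three leaves.
Label them so that the path from $u$ to leaf 3 meets the paths to leaves 1 and 2 only at $u$, and let $v$ be the most recent common ancestor of leaves 1 and 2.
The distance from $v$ to leaf 1 is the \emph{leg}.
We call this subtree a \emph{tripod} if its length is at most $\overline d$ and both $d(r,u)$ and the leg are at least $\underline d$.

\begin{assumption}\label{as:tripod}
The tree contains $m\ge cL$ pairwise disjoint tripods.
\end{assumption}

\begin{assumption}\label{as:alias}
Let $d_1,\dots,d_m$ be their legs, and let $\mathcal D$ be the set of stochastic matrices with entries in $\{0,1\}$.
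For all large trees in the sequence,
\[
\frac1m\sum_{i=1}^m\dist\big(P_\theta(d_i)P(d_i)^{-1},\mathcal D\big)\ge c|\theta-\theta^*|\qquad\text{for all }\theta\in\Theta .
\]
\end{assumption}

Assumption \ref{as:tripod} is the analogue for triples of the condition on disjoint pairs in \citet{ho}.
We do not need their condition on short edges.
Assumption \ref{as:alias} excludes aliasing, which is a real obstruction.
On a cycle of four states, the rates $q+\pi/\tau$ in one direction and $q-\pi/\tau$ in the other give the same $P(\tau)$ as the rate $q$ in both directions.
A tree whose edges all have length $\tau$ cannot distinguish the two chains.
The following lemma, also proved in the Appendix, shows that the assumption is mild.

\begin{lemma}\label{lem:alias}
Each of the following implies Assumption \ref{as:alias}:
(i) no limit point of the empirical distributions of the legs has finite support;
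(ii) $k=2$;
(iii) $Q$ is reversible and $\Theta$ lies in a small enough neighborhood of $\theta^*$.
\end{lemma}

\begin{thm}\label{thm:rate}
Under Assumptions \ref{as:tripod} and \ref{as:alias}, for all large trees and all $z>0$,
\begin{equation}\label{eq:tail}
\Pf\Big(\sup\big\{Z(h):|h|\ge z,\ \theta^*+h/\sqrt L\in\Theta\big\}\ge e^{-cz^2}\Big)\le Ce^{-cz^2}.
\end{equation}
In particular, $\Pf(\sqrt L\,|\hat\theta-\theta^*|\ge z)\le Ce^{-cz^2}$.
\end{thm}

The rate is optimal.
Indeed, $\E Z(h)^2$ is bounded for fixed $h$, so no test separates $\theta^*$ from $\theta^*+h/\sqrt L$ with vanishing errors.
Inequality \eqref{eq:tail} also shows that $\LR\ge cL$ with probability tending to one when the hypothesis is false.

In \emph{Pagel's model} the state is a pair of traits with $k_1,k_2\ge2$ states, and the allowed transitions are those that change exactly one trait.
The hypothesis of independence says that the rates of each trait do not depend on the state of the other.
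We call the trees \emph{diffuse} if, for every $D$, the largest length of a ball of radius $D$ is $o(L)$.
Equivalently, the distance between two independent uniform points of the tree tends to infinity in probability.

\begin{thm}[Pagel's test]\label{thm:pagel}
Suppose that Assumptions \ref{as:tripod} and \ref{as:alias} hold and the trees are diffuse.
If the two traits evolve independently, then the statistic $\LR$ for independence converges in law to a chi-square distribution with $(k_1-1)(k_2-1)(k_1+k_2)$ degrees of freedom.
For binary traits the limit is $\chi^2_4$.
\end{thm}

Let $\Lambda^*$ be the largest real part of an eigenvalue of $-Q$.
We call the model \emph{scrambling} if, for any two states, there is a state from which each of them is reached in at most one jump.
Pagel's model and the model with all transitions allowed are scrambling.

\begin{thm}[Wilks' theorem]\label{thm:wilks}
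Suppose that Assumptions \ref{as:tripod} and \ref{as:alias} hold, the model is scrambling, and
\begin{equation}\label{eq:height}
\limsup\frac{2\Lambda^*H}{\log L}<1 .
\end{equation}
Then $\hat I^{1/2}(\hat\theta-\theta^*)\Rightarrow N(0,I_p)$, and $\LR\Rightarrow\chi^2_{p_0}$ for every true linear hypothesis with $p_0$ restrictions.
\end{thm}

\begin{thm}[Failure at the threshold]\label{thm:fail}
Let $k=2$, and let the true rates of gain and loss be equal.
For every $z,\eps>0$ there is a diffuse sequence of ultrametric trees, with all edges of one fixed length and $2\Lambda^*H=\log L+O(1)$, that satisfies Assumptions \ref{as:tripod} and \ref{as:alias} and has the following properties.
\begin{enumerate}
\item[(a)] The statistic $\LR$ for equal rates converges to a law different from $\chi^2_1$.
\item[(b)] For all large trees, with probability at least $1/2-\eps$, the MLE of the log ratio of the rates is more than $z$ standard errors from its true value, where standard errors are computed from $\hat I^{-1}$.
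\end{enumerate}
\end{thm}

We outline the proofs.
Theorem \ref{thm:rate} confines the MLE to bounded values of $h$.
There, by \eqref{eq:mix}, the likelihood is an average of Gaussian likelihoods over the posterior law of a few ancestral states.
The question is whether the score $\Delta$ depends on ancestral states that the data leave uncertain.
Summing Lemma \ref{lem:mixing} over the tree does not answer it, because the tree can grow faster than correlations decay.
For Pagel's test, the relevant score is bilinear in two independent traits, and each trait makes the errors due to the other orthogonal.
Under \eqref{eq:height}, we instead show that the score is close to a \emph{contrast}, an observable statistic that has mean zero for every root state.
In Theorem \ref{thm:fail}, the root remains uncertain while its effect imitates an asymmetry of the rates.

\subsection{Lower bound on information}

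Triples of leaves identify a general Markov model from independent replicates \citep{chang}.
The next proof is a quantitative version of this idea that holds conditionally on any state at the top of the triple.

\begin{lemma}\label{lem:hell}
Under Assumptions \ref{as:tripod} and \ref{as:alias}, for all large trees, $\E\sqrt{Z(h)}\le2e^{-c_0|h|^2}$ whenever $\theta=\theta^*+h/\sqrt L\in\Theta$.
Here $c_0>0$ depends on the trees only through the constants in the assumptions.
\end{lemma}

\begin{proof}
Consider one tripod, with leaf states $Y_1,Y_2,Y_3$.
For $l=1,2$, let $t_l$ be the distance from $v$ to leaf $l$, and put $R_l=P_\theta(t_l)P(t_l)^{-1}$.
Choose states $w$ and $x\ne y$ that maximize $\delta=|R_1(w,x)R_2(w,y)|$.
The rows of $R_1$ and $R_2$ sum to one.
Every row of $R_2$ therefore has an entry of at least $1/k$, so all but one of the entries in the same row of $R_1$ are at most $k\delta$ in absolute value.
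Hence $\dist(R_1,\mathcal D)\le C\delta$.

Let $\phi=P(t_1)^{-1}(Y_1,x)\,P(t_2)^{-1}(Y_2,y)$. Then
\[
\E_\theta[\phi\mid X_v]=R_1(X_v,x)R_2(X_v,y),\qquad \E[\phi\mid X_v]=0 .
\]
Define $\psi$ by $\psi(X_u)=\E_\theta[\phi\mid X_u]$.
The matrices $P_\theta(t)^{-1}$ are bounded for $t\le\overline d$ and $\theta\in\Theta$.
Thus $\max|\psi|\ge c\delta$, and there is a bounded function $\chi$ with $\E_\theta[\chi(Y_3)\mid X_u]=\operatorname{sign}\psi(X_u)$.
Put $g=\phi\,\chi(Y_3)$.
Conditional independence gives $\E[g\mid X_u]=0$ and $\E_\theta[g\mid X_u]=|\psi(X_u)|$.
The entries of $P_\theta(d(r,u))$ are bounded below, so
\[
|g|\le C,\qquad \E[g\mid X_r]=0,\qquad \E_\theta[g\mid X_r]\ge c\,\dist(R_1,\mathcal D).
\]

Sum these statistics over the tripods, in the order of Lemma \ref{lem:markov}.
Their conditional means given the past vanish under $\theta^*$, and add up to at least $cm|\theta-\theta^*|$ under $\theta$.
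By Azuma's inequality, comparing the sum with half of this value gives a test with both error probabilities at most $e^{-c'm|\theta-\theta^*|^2}\le e^{-2c_0|h|^2}$.
The Cauchy--Schwarz inequality on the acceptance and rejection regions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We follow the scheme of \citet{ih}.
Let $f=Z^{1/(2p)}$.
Lemma \ref{lem:mom}(b) gives $\E|\nabla f|^{2p}\le C$.
By Morrey's inequality, the oscillation of $f$ on a cube of side $\eps$ has $2p$-th moment at most $C\eps^{2p}$.

Take a unit cube at distance $s$ from the origin and divide it into cubes of side $\eps$.
In each small cube that contains an admissible $h$, apply Lemma \ref{lem:hell} at one such point.
For $\zeta\le1$, Markov's inequality bounds the probability that $Z\ge\zeta$ at some admissible point of the unit cube by
\[
C\eps^{-p}\big(\zeta^{-1/2}e^{-c_0s^2}+\zeta^{-1}\eps^{2p}\big).
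\]
With $\eps^{2p}$ of order $e^{-c_0s^2}$, this is at most $C\zeta^{-1}e^{-c_0s^2/2}$.
The sum over the lattice cubes that meet $\{|h|\ge z\}$ is at most $C\zeta^{-1}e^{-c_0z^2/4}$.
Taking $\zeta=e^{-c_0z^2/8}$ gives \eqref{eq:tail}.
The bound for $\hat\theta$ follows because $Z\ge1$ at the MLE.
\end{proof}

\subsection{A criterion for the chi-square limit}

Choose linear coordinates $h=(a,\eta)$ with $\eta\in\mathbb R^{p_0}$, where $a$ may be absent.
Superscripts denote the corresponding blocks of vectors and matrices.

\begin{lemma}\label{lem:crit}
Suppose that Assumptions \ref{as:tripod} and \ref{as:alias} hold and that, for every fixed $M$,
\begin{equation}\label{eq:crit}
\sum_j\big\|\Delta^\eta_j-\E[\Delta^\eta_j\mid Y]\big\|\to0,\qquad \E|K^{a\eta}|\to0 .
\end{equation}
If $M\to\infty$ slowly enough, then
\begin{equation}\label{eq:factor}
Z(a,\eta)=Z(a,0)\exp\big\{\eta\cdot\Delta^\eta-\tfrac12\eta^\top K^{\eta\eta}\eta\big\}+o_P(1)
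\end{equation}
uniformly on balls, together with two derivatives.
The smallest eigenvalue of $K^{\eta\eta}$ is bounded below with probability tending to one, and $(K^{\eta\eta})^{-1/2}\Delta^\eta$ is asymptotically standard normal and independent of $K$.
The statistic $\LR$ for $\eta=0$ converges to $\chi^2_{p_0}$.
\end{lemma}

\begin{proof}
Let $M\to\infty$ so slowly that \eqref{eq:crit} still holds and $M=o(\sqrt L)$.
Put $\bar\Delta_j=\E[\Delta_j^\eta\mid Y]$, $\bar\Delta=\sum\bar\Delta_j$ and $\bar V=\sum\bar\Delta_j\bar\Delta_j^\top$.
By \eqref{eq:clt} and \eqref{eq:crit}, the quantities $\Delta^\eta-\bar\Delta$, $V^{\eta\eta}-\bar V$ and $V^{a\eta}$ tend to zero in probability. Therefore
\[
e^{h\cdot\Delta-h^\top Vh/2}-e^{a\cdot\Delta^a-a^\top V^{aa}a/2}\,e^{\eta\cdot\bar\Delta-\eta^\top\bar V\eta/2}=o_P(1).
\]
Both terms are bounded in $L^2$, by Lemma \ref{lem:mom}(a) and the Jensen and Cauchy--Schwarz inequalities.
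So the convergence holds in $L^1$.
The last factor is a function of $Y$.
Conditioning on $Y$ and using \eqref{eq:mix} twice gives \eqref{eq:factor} for each $h$.
The derivative bounds in Lemma \ref{lem:mom}(b) give the stated uniformity.

Let $e$ be a unit eigenvector of $K^{\eta\eta}$ for its smallest eigenvalue $\sigma$.
By \eqref{eq:factor}, one of $Z(0,\pm ze)$ is at least $e^{-\sigma z^2/2}-o_P(1)$.
With $c$ as in \eqref{eq:tail}, it follows that $\limsup\Pf(\sigma\le c)\le Ce^{-cz^2}$ for every $z$.
Hence $\Pf(\sigma\le c)\to0$.
The normal limit now follows from \eqref{eq:clt}, since $K$ is a function of $X_A$.

By \eqref{eq:tail}, the restricted and unrestricted maximizers of $Z$ are bounded in probability.
Since $\max_aZ(a,0)\ge1$, we may maximize \eqref{eq:factor} and take logarithms.
The factor $\max_aZ(a,0)$ cancels, leaving $\LR=|(K^{\eta\eta})^{-1/2}\Delta^\eta|^2+o_P(1)$.
\end{proof}

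Note that the lemma does not require $Z(a,0)$ to be approximately Gaussian.

\subsection{Proof of Theorem \ref{thm:pagel}}

Under $\theta^*$ the traits $X^1$ and $X^2$ are independent chains with positive rates and stationary laws $\nu^1,\nu^2$.
Write the log rate of $x\to y$ in trait 1, when trait 2 is in state $w$, as $a_{xy}+\eta_{xy}(w)$ with $\sum_w\nu^2(w)\eta_{xy}(w)=0$.
Do the same for trait 2.
Independence is the hypothesis $\eta=0$, and $\eta$ has dimension
\[
k_1(k_1-1)(k_2-1)+k_2(k_2-1)(k_1-1)=(k_1-1)(k_2-1)(k_1+k_2).
\]
It remains to verify \eqref{eq:crit}. Fix $M$ and a piece $B_j$.

Each coordinate of $S^a_{B_j}$ depends on one trait only.
Up to exchanging the traits, each coordinate of $S^\eta_{B_j}$ has the form
\[
J=\int_{B_j}\phi(X^2_s)\,\mathcal M(ds),\qquad \sum_w\nu^2(w)\phi(w)=0,
\]
where $\mathcal M$ is the compensated counting measure of the jumps $x\to y$ of trait 1.
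For a bounded integrand $b_s$ that depends only on $X^2$, we have $\|\int b\,d\mathcal M\|^2\le C\int\E b_s^2\,ds$.

Let $O$ be either the set of leaves or the empty set, and define, for $i=1,2$,
\[
\Pi^i_Of=\E[f\mid X^i_{O\cup A},X^{3-i}]-\E[f\mid X^i_O,X^{3-i}].
\]
This is an orthogonal projection that acts on trait $i$ alone. We claim that
\begin{equation}\label{eq:claim}
\|\Pi^i_OJ\|^2=o(L).
\end{equation}

Fix $D>0$ and $\tau\in[0,D)$, and cut the tree at the depths $\tau,\tau+D,\tau+2D,\dots$.
This divides it into subtrees $B$ of height at most $D$.
For $s\in B$ put $r(s)=r(B)$ and $b_s=\E[\phi(X^2_s)\mid X^2_{r(s)}]$, so that $|b_s|\le Ce^{-c\,d(s,r(s))}$. Write
\[
J=\sum_BJ_B+J',\qquad J_B=\int_{B\cap B_j}\{\phi(X^2_s)-b_s\}\,\mathcal M(ds),\qquad J'=\int_{B_j}b_s\,\mathcal M(ds).
\]
If $\tau$ is uniform, then $d(s,r(s))$ is uniform on $[0,D]$ for every $s$ of depth at least $D$.
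The other points have total length $o(L)$ because the trees are diffuse.
We can therefore choose $\tau$ so that $\|J'\|^2\le CL/D+o(L)$.

When either trait is held fixed, $J_B$ is centered on $B$ as a function of the other trait.
Since $\Pi^i_O$ acts on trait $i$ alone, $\Pi^i_OJ_B$ is still centered on $B$ as a function of trait $3-i$.
By Lemma \ref{lem:markov}, applied to trait $3-i$, the variables $\Pi^i_OJ_B$ are orthogonal.
Lemma \ref{lem:mixing}, applied to trait $i$, then gives
\[
\Big\|\Pi^i_O\sum_BJ_B\Big\|^2=\sum_B\|\Pi^i_OJ_B\|^2\le C(M+1)^2\sum_Be^{-c\,d(A,B)}|B|.
\]
For fixed $R$, the subtrees with $d(A,B)\le R$ lie in $M+1$ balls of radius $R+2D$, so their total length is $o(L)$.
The last sum is thus at most $e^{-cR}L+o(L)$.
Letting $R\to\infty$ and then $D\to\infty$ proves \eqref{eq:claim}.

Let $O$ be the set of leaves.
By independence of the traits, $\E[J\mid Y,X_A]-\E[J\mid Y]$ is the sum of a conditional expectation of $\Pi^1_OJ$ and one of $\Pi^2_OJ$.
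So \eqref{eq:claim} gives the first part of \eqref{eq:crit}.

Now take $O=\emptyset$.
Since $\E[J\mid X^i]=0$ for both $i$, \eqref{eq:claim} says that $\|\E[J\mid X^i,X_A]\|=o(\sqrt L)$.
A coordinate $F$ of $\Delta^a_j$ is bounded in $L^2$, and is a function of $(Y^i,X^i_A)$ for one trait $i$.
The contribution of $B_j$ to the corresponding entry of $K^{a\eta}$ is
\[
L^{-1/2}\,\E[FJ\mid X_A]=L^{-1/2}\,\E\big[F\,\E[J\mid X^i,X_A]\bigm|X_A\big],
\]
which tends to zero in $L^1$.
This is the second part of \eqref{eq:crit}, and Lemma \ref{lem:crit} completes the proof. \qed

\subsection{Contrasts and the proof of Theorem \ref{thm:wilks}}

A \emph{contrast} on a tree is a function of its leaf states whose conditional mean given the root state is zero.
This is the property of the contrasts of \citet{felsenstein} that we need.
Fix $\Lambda>\Lambda^*$.
The two lemmas in this subsection hold for every tree, with constants that depend only on $Q$ and $\Lambda$.

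We first measure how well the leaves $Y_u$ below a point $u$ determine $X_u$.
As in \citet{ekps}, we use an effective conductance, denoted by $\kappa_u$.
Put $\kappa=1$ at the leaves.
Moving up an edge by a distance $t$ multiplies $1+1/\kappa$ by $e^{2\Lambda t}$.
Thus $\dot\kappa=-2\Lambda\kappa(1+\kappa)$, where the dot is the upward derivative.
At an internal node $u$, let $\kappa_u$ be the smaller of $1+|\tree_u|$ and the sum of the values arriving along its child edges.
Then $\kappa_u\le1+|\tree_u|$ everywhere, and the value at a node is at least each arriving value.

\begin{lemma}\label{lem:cond}
For every point $u$ and every function $f$ on the states, there is a function $\hat f$ of $Y_u$ with
\[
\E[\hat f\mid X_u]=f(X_u),\qquad \|\hat f-f(X_u)\|^2\le C\max|f|^2/\kappa_u .
\]
Moreover, with the inner integral taken along the path from $\rho$ to $s$,
\begin{equation}\label{eq:flow}
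\int_\tree\exp\Big(-2\Lambda\int_\rho^s\kappa\Big)ds\le2(1+H)e^{2\Lambda H}\kappa_\rho .
\end{equation}
\end{lemma}

\begin{proof}
The norm $|f|_*=\sup_{t\ge0}e^{-\Lambda t}\max|e^{-tQ}f|$ is finite and satisfies $|e^{-tQ}f|_*\le e^{\Lambda t}|f|_*$.
Along a lineage, $(e^{-tQ}f)(X_t)$ is a martingale.
Its jump rate is bounded and its jumps are at most $2e^{\Lambda t}|f|_*$, so its increment over $[0,t]$ has variance at most $C_0(e^{2\Lambda t}-1)|f|_*^2$.

We prove the error bound $C_0|f|_*^2/\kappa_u$ by induction from the leaves, where the error is zero.
If $u$ is at distance $t$ above $v$ on an edge, use the estimator of $e^{-tQ}f$ at $v$.
Its squared error is at most $C_0|f|_*^2(e^{2\Lambda t}/\kappa_v+e^{2\Lambda t}-1)=C_0|f|_*^2/\kappa_u$.
At a node, average the conditionally independent estimators from the branches, with weights proportional to the arriving conductances.

For \eqref{eq:flow}, put $h_u=H-d(\rho,u)$ and
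\[
y_u=\int_{\tree_u}\exp\Big(-2\Lambda\int_u^s\kappa\Big)ds,\qquad z_u=2(1+h_u)e^{2\Lambda h_u}\kappa_u .
\]
Following a path from a leaf up to $u$ shows that $\kappa_u\ge e^{-2\Lambda h_u}/2$.
Along an edge we therefore have $\dot y=1-2\Lambda\kappa y$ and $\dot z\ge1-2\Lambda\kappa z$.
At a node, either $y$ and $z$ are both additive, or $z_u\ge1+|\tree_u|\ge y_u$.
Since $y=0$ at the leaves, $y\le z$ everywhere.
\end{proof}

\begin{lemma}[The score is nearly a contrast]\label{lem:contrast}
Let the model be scrambling.
For each $\eps>0$ there is $C_\eps$ such that, on every tree and for every coordinate $S$ of $S_\tree$, some contrast $g$ satisfies
\[
\|\E[S\mid Y,X_\rho]-g\|^2\le\eps L+C_\eps(1+H)e^{2\Lambda H}.
\]
\end{lemma}

\begin{proof}
We work with the chosen coordinate of all scores. Define
\[
D_u=\E[S_{\tree_u}\mid Y_u,X_u],\qquad G_u=\min_g\|D_u-g\|^2,\qquad \Gamma_u=\E\var(D_u\mid Y_u),
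\]
where $g$ ranges over the contrasts on $\tree_u$. We establish four bounds.

\emph{Removing the bias.}
Let $F=\E[D_u\mid Y_u]$ and $f(X_u)=\E[F\mid X_u]$.
Since $D_u$ is centered, $f(X_u)=\E[F-D_u\mid X_u]$, and so $\max|f|^2\le C\Gamma_u$.
With $\hat f$ from Lemma \ref{lem:cond}, $F-\hat f$ is a contrast. Hence
\begin{equation}\label{eq:GG}
G_u\le C(1+1/\kappa_u)\Gamma_u .
\end{equation}

\emph{Points of high conductance.}
Suppose that $\kappa_u\ge R\ge2$, so that $|\tree_u|\ge1$.
Rounding the estimators of the indicators of the states gives a guess of $X_u$ with error probability at most $C/R$.
By Lemma \ref{lem:mom}(c) and \eqref{eq:GG},
\begin{equation}\label{eq:high}
G_u\le CR^{-1/2}|\tree_u| .
\end{equation}

\emph{Nodes.}
At a node, $D_u$ is the sum of the corresponding quantities for the branches below it.
A sum of contrasts on these branches is a contrast, and the errors are orthogonal.
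So $G_u$ is at most the sum of the values arriving along the child edges.

\emph{Edges.}
Let $u$ be at distance $t$ above $v$ on an edge, and let $S'$ be the score of the segment between them.
An optimal contrast $g$ at $v$ is also a contrast at $u$.
With $\xi=D_v-g$, we have $D_u-g=\E[S'+\xi\mid Y_v,X_u]$.
The variables $S'$ and $\xi$ are orthogonal, and $\|S'\|^2\le Ct$. Therefore
\begin{equation}\label{eq:edge}
G_u\le\|S'\|^2+G_v-\E\var(S'+\xi\mid Y_v,X_u)\le G_v+Ct-\tfrac12\E\var(\xi\mid Y_v,X_u).
\end{equation}
Suppose that $v$ is not a leaf.
For a leaf pattern $\mathbf y$, let $p_x=\Pf(Y_v=\mathbf y,X_v=x)>0$, and let $\xi_x$ be the value of $\xi$ on this event.
Let $\tilde q_{xy}=\nu(y)q_{yx}/\nu(x)$ be the rates of the reversed chain.
The event $\{Y_v=\mathbf y,X_v=x,X_u=y\}$ has probability $p_y+O(t)$ if $x=y$, and $tp_x\tilde q_{xy}+O(t^2)$ otherwise. Hence
\[
\lim_{t\downarrow0}\frac1t\E\var(\xi\mid Y_v,X_u)=\sum_{\mathbf y}\sum_{x\ne y}p_x\tilde q_{xy}(\xi_x-\xi_y)^2 .
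\]
Given two states $x,w$, choose $y$ from which both are reached in at most one jump. Then
\[
\min(p_x,p_w)(\xi_x-\xi_w)^2\le2p_x(\xi_x-\xi_y)^2+2p_w(\xi_w-\xi_y)^2 .
\]
The sum of the left side over $x<w$ and $\mathbf y$ is at least $\E\var(\xi\mid Y_v)=\Gamma_v$.
So the limit above is at least $c\Gamma_v$, and the upper derivative of $G$ satisfies $\dot G\le C-c\Gamma$.
By \eqref{eq:GG}, there is $\beta=\beta(R)\in(0,1)$ such that
\begin{equation}\label{eq:ode}
\dot G\le C-2\Lambda\beta\kappa G\qquad\text{wherever }\kappa<R .
\end{equation}
This inequality can be integrated, because \eqref{eq:edge} shows that $G-Ct$ is nonincreasing along each edge.

We now combine the bounds.
If $\kappa_\rho\ge R$, then \eqref{eq:high} applies at the root.
Otherwise, stop each path from the root at its first point with $\kappa\ge R$, or at its leaf, where $G=0$.
The subtrees below the stopping points are disjoint.
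Apply \eqref{eq:high} to them, and integrate \eqref{eq:ode} upwards, using the bound at the nodes.
By H\"older's inequality and \eqref{eq:flow},
\begin{align*}
G_\rho&\le CR^{-1/2}L+C\int_\tree\exp\Big(-2\Lambda\beta\int_\rho^s\kappa\Big)ds\\
&\le CR^{-1/2}L+CL^{1-\beta}\big\{2R(1+H)e^{2\Lambda H}\big\}^\beta .
\end{align*}
Choose $R$ with $CR^{-1/2}\le\eps/2$, and apply Young's inequality to the last term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wilks}]
By \eqref{eq:height}, we can choose $\Lambda>\Lambda^*$ with $(1+H)^2e^{2\Lambda H}=o(L)$.
We verify \eqref{eq:crit} with $\eta=h$, one coordinate at a time.
Fix $M$, a piece $B_j$ and $\delta>0$.

The \emph{skeleton} of $B_j$ is the union of the paths from its top to the points of $A\cap B_j$.
Divide it into at most $C_M(1+H/\delta)$ descending segments of length at most $\delta$, whose endpoints include $A\cap B_j$ and the branch points of the skeleton.
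A skeleton that is a single point counts as one segment.
Let $A'$ be the union of $A$ and these endpoints.
The rest of $B_j$ consists of branches that hang from the skeleton and contain all their descendants.
Assign each branch to one segment that contains its point of attachment.
A segment and its branches form a subtree $B$, which meets the rest of $\tree$ only at the upper and lower ends $r,r'$ of the segment.
Writing $Y_B$ for the leaf states in $B$, we get
\[
\E[S_{B_j}\mid Y,X_{A'}]=\sum_B\E[S_B\mid Y_B,X_r,X_{r'}].
\]

Since $\Pf(X_{r'}\ne X_r)\le C\delta$, Lemma \ref{lem:mom}(c) allows us to drop $X_{r'}$ from a term with squared error at most $C\delta^{1/2}(1+|B|)$.
The part of the segment that lies below all branches of $B$ then contributes nothing to the conditional expectation, and we delete it.
Lemma \ref{lem:contrast} gives a function $g_B$ of $Y_B$, centered on $B$, with
\[
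\|\E[S_B\mid Y_B,X_r,X_{r'}]-g_B\|^2\le C\delta^{1/2}(1+|B|)+\eps|B|+C_\eps(1+H)e^{2\Lambda H}.
\]
These errors are orthogonal by Lemma \ref{lem:markov}.
Summing them and conditioning on $(Y,X_A)$ gives
\[
\Big\|\E[S_{B_j}\mid Y,X_A]-\sum_Bg_B\Big\|^2\le(C\delta^{1/2}+\eps)L+o(L).
\]
The sum $\sum g_B$ is a function of $Y$, and $\delta,\eps$ are arbitrary. This proves \eqref{eq:crit}.

By Lemma \ref{lem:crit}, $\log Z(h)=h\cdot\Delta-h^\top Kh/2+o_P(1)$ on balls, together with two derivatives.
With Theorem \ref{thm:rate}, this gives $\sqrt L(\hat\theta-\theta^*)=K^{-1}\Delta+o_P(1)$ and $\hat I/L=K+o_P(1)$, and the normal limit follows.
A true linear hypothesis restricts $h$ to a subspace $\mathcal H$ of codimension $p_0$.
Up to $o_P(1)$, the statistic $\LR$ is the squared distance from $K^{-1/2}\Delta$ to $K^{1/2}\mathcal H$, so it converges to $\chi^2_{p_0}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}}

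Label the states $\pm1$, and let the rate of jumping into state $y$ be $e^{a+\eta y}$.
The true values are $e^a=\mu$ and $\eta=0$, so $\Lambda^*=2\mu$.
All edges will have length $\tau$, where $\lambda=e^{-2\mu\tau}<1/4$ is chosen later.
A \emph{block} is an edge followed by a complete binary tree with $N=2^r$ leaves.
Its length is $L_0=(2N-1)\tau$.

\paragraph{One block.}
On a block with a uniform root state and score $S$, define
\[
U=\E[X_\rho\mid Y],\qquad D=(D_a,D_\eta)=\E[S\mid Y],\qquad \Sigma=\sum_iY_i .
\]
Under a change of all signs, $D_a$ is even while $U$ and $D_\eta$ are odd.
So $D_a$ is orthogonal to both.

An edge multiplies the posterior mean by $\lambda$.
At a node, posterior means $U_1,U_2$ combine into $(U_1+U_2)/(1+U_1U_2)$, and their joint law has density $1+U_1U_2$ with respect to the product of their symmetric marginals.
Averaging over signs shows that the second moment of the combination is the mean, under the product law, of
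\[
\frac{U_1^2+U_2^2-2U_1^2U_2^2}{1-U_1^2U_2^2}\le U_1^2+U_2^2 .
\]
The combination is also at most $|U_1|+|U_2|$ in absolute value.
Hence $|U|\le N\lambda^{r+1}\to0$ and $\|U\|^2\le N\lambda^{2r+2}$; compare \citet{ekps}.
Direct computation gives
\[
\E[U\Sigma]=N\lambda^{r+1},\qquad \E[D_\eta\Sigma]=N(1-\lambda^{r+1}),\qquad
\|\Sigma\|^2=N\Big(1+\sum_{j=1}^r2^{j-1}\lambda^{2j}\Big)\le N(1+2\lambda^2).
\]
So $\|U\|^2\asymp N\lambda^{2r+2}$, and the correlation of $U$ with $\Sigma$ is at least $(1+2\lambda^2)^{-1/2}$.

To bound the Fisher information $\|D_\eta\|^2$, reveal the states of all nodes with at least $2^j$ leaves below them.
Each of the fewer than $2^{1-j}N$ edges between such nodes carries information $(1-\lambda)/(1+\lambda)\le1$ about $\eta$.
Each of the $2^{-j}N$ remaining clades carries an amount $I_j(\lambda)$, which tends to $2^j$ as $\lambda\to0$ because its leaves become independent.
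Thus $\|D_\eta\|^2/N\le2^{1-j}+2^{-j}I_j(\lambda)$.
Taking $j$ large and then $\lambda$ small makes the correlation of $D_\eta$ with $\Sigma$, and hence with $U$, as close to one as we wish for all large $r$.

For each $\lambda$, pass to a subsequence of $r$ along which $\|D_a\|^2/L_0\to\sigma_a^2$, $\|D_\eta\|^2/L_0\to\sigma_\eta^2$ and $\operatorname{corr}(U,D_\eta)\to\varrho$.
We have shown that
\begin{equation}\label{eq:rho}
\varrho\to1\quad\text{as }\lambda\to0 .
\end{equation}

We also need
\begin{equation}\label{eq:cross}
\|\E[X_\rho S\mid Y]\|=o(\sqrt{L_0}).
\end{equation}
For $|u|=\delta/\sqrt{L_0}$ with $\delta$ small, Lemma \ref{lem:mom}(a) gives $\E[X_\rho W(u)\mid Y]=U+u\cdot\E[X_\rho S\mid Y]+O(\delta^2)$ in $L^2$.
The $L^1$ norm of the left side is the total variation distance between the leaf laws for the two root states, at the parameter $\theta^*+u$.
At that parameter, each edge copies its input with some probability $\lambda_u<1/3$, and otherwise draws a new state.
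So the distance is at most $N\lambda_u^{r+1}\to0$.
Since $\delta$ is arbitrary, \eqref{eq:cross} holds in $L^1$.
It holds in $L^2$ because $\|S\|_4\le C\sqrt{L_0}$.

\paragraph{The limiting likelihood.}
Fix $b>0$, and join $n_r=\lceil b^2/\|U\|^2\rceil\to\infty$ blocks at a common root.
Then $L=n_rL_0\asymp\lambda^{-2r-2}=e^{2\Lambda^*H}$.
A ball of fixed radius has length $O(n_r)=o(L)$, so the trees are diffuse.
Each clade of four leaves, with half of the edge above it, contains a tripod.
Assumptions \ref{as:tripod} and \ref{as:alias} therefore hold, by Lemma \ref{lem:alias}(ii), with constants that do not depend on $b$.

Take as reference the law under which the blocks are independent, each with parameter $\theta^*$ and a uniform root.
Given the root state $x$, the leaves of one block have, at $\theta^*+h/\sqrt L$, the density
\[
\E[(1+xX_\rho)W(h/\sqrt L)\mid Y]=1+xU+h\cdot D/\sqrt L+\text{remainder}.
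\]
The remainder has mean zero, and its variance is $o(1/n_r)$ by \eqref{eq:cross} and Lemma \ref{lem:mom}(a).
The bounds on $|U|$ and $\|S\|_4$ give Lindeberg's condition.
Hence the log density of all the leaves converges, jointly for finitely many $(h,x)$, to $v\cdot\xi-|v|^2/2$, where $\xi\sim N(0,I_3)$ and
\[
v=v(h,x)=(\sigma_ah_a,\ \sigma_\eta h_\eta+x\beta,\ x\gamma),\qquad \beta=b\varrho,\quad\gamma=b\sqrt{1-\varrho^2}.
\]
By Le Cam's third lemma, the same limits hold under the true law given $X_\rho=x$, with $\xi\sim N(v(0,x),I_3)$.
Let $\varphi$ be the standard normal density. Averaging the likelihood over the root state gives
\[
Z(h)\Rightarrow Z_\infty(h)=\frac{\varphi(\xi_1-\sigma_ah_a)}{\varphi(\xi_1)}\cdot\frac{f(\xi_2-\sigma_\eta h_\eta)}{f(\xi_2)},
\]
where
\[
f(s)=w\varphi(s-\beta)+(1-w)\varphi(s+\beta),\qquad w=(1+e^{-2\gamma\xi_3})^{-1}.
\]
Given $\xi_3$, the variable $\xi_2$ has density $f$.
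By Lemma \ref{lem:mom}(b), the convergence holds on balls together with two derivatives.
By Theorem \ref{thm:rate}, the maximizers are bounded in probability.

Lemma \ref{lem:hell} and Fatou's lemma give $\E\sqrt{Z_\infty(h)}\le2e^{-c_0|h|^2}$ for every $b$.
This forces $\sigma_a,\sigma_\eta>0$.
It also forces $\varrho<1$.
Otherwise $w=1/2$, and $\E\sqrt{Z_\infty(0,2b/\sigma_\eta)}\ge1/2$ for arbitrarily large $b$.
We take $\lambda$ small enough that $\varrho>1/2$, so that $\beta,\gamma>0$.

\paragraph{Part (a).}
The statistic $\LR$ converges to $\LR_\infty=2\log\{\max f/f(\xi_2)\}$.
We have $\varphi(0)/2\le\max f<\varphi(0)$ and $|(\log f)'(s)+s|\le\beta$.
For large $t$, the set $\{f<e^{-t/2}\max f\}$ therefore consists of two half-lines with endpoints $\pm\sqrt t+O(1)$.
Each has mass $(1+o(1))\,t^{-1/2}e^{-t/2}\max f$, uniformly in $w$. Hence
\[
\lim_{t\to\infty}\frac{\Pf(\LR_\infty>t)}{\Pf(\chi^2_1>t)}=\frac{\E\max f}{\varphi(0)}<1 .
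\]

\paragraph{Part (b).}
Every subsequential limit of the standardized error has the form
\[
(\xi_2-\hat s)\{-(\log f)''(\hat s)\}^{1/2},
\]
where $\hat s$ maximizes $f$, provided that this curvature is positive.
Suppose that $\xi_3>0$, so $w>1/2$.
Then $\hat s\ge0$, and $f(\hat s)\ge f(\beta)$ gives $\varphi(\hat s-\beta)\ge\varphi(0)-2\varphi(\beta)$.
Also $-(\log f)''(s)\ge1-4\beta^2e^{-2\beta s}$.
The case $\xi_3<0$ is symmetric. For large $\beta$ we thus have
\[
|\hat s-\beta\operatorname{sign}\xi_3|\le1,\qquad -(\log f)''(\hat s)\ge1/4 .
\]
If the sign of $\xi_3$ differs from the root state $x$ and $|\xi_2-x\beta|\le\beta-1$, then the standardized error is at least $\beta/2$ in absolute value.
This event has probability $\Phi(-\gamma)\{2\Phi(\beta-1)-1\}$, where $\Phi$ is the standard normal distribution function.
First choose $b$ large, and then use \eqref{eq:rho} to choose $\lambda$ so that $\gamma$ is small.
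Then $\beta/2>z$ and the probability exceeds $1/2-\eps$. \qed

\section{Applications}
\label{sec:app}

In each example below, $L$ has the order of the number of leaves $n$, so the MLE converges at rate $n^{-1/2}$.
For random trees it suffices to verify the hypotheses in probability.
We can then pass to subsequences on which they hold almost surely, and condition on the trees.

\begin{thm}[Bounded edge lengths]
Bifurcating trees with edge lengths in a fixed compact subset of $(0,\infty)$ are diffuse and satisfy Assumption \ref{as:tripod}.
Under Assumption \ref{as:alias}, the MLE is therefore $\sqrt n$-consistent and Pagel's test has its chi-square limit.
\end{thm}

\begin{proof}
Balls of fixed radius have bounded length, so the trees are diffuse.
Start with all leaves unmarked, and take a lowest node $u$ with at least three unmarked leaves below it.
There are at most four such leaves.
Unless $u=\rho$, join three of them to the midpoint of the edge above $u$.
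Mark all leaves below $u$, and repeat.
This produces at least $n/4-2$ disjoint subtrees, with stems and legs bounded below.
Their total length is $O(n)$, so at least half of them have length bounded by a constant.
\end{proof}

\begin{thm}[Yule trees]
Let $\tree$ be a Yule tree with birth rate $b$, grown for a time $H\to\infty$.
The MLE is $\sqrt n$-consistent in every model, and Pagel's test has its chi-square limit for all values of the rates.
If the model is scrambling and $b>2\Lambda^*$, the conclusions of Theorem \ref{thm:wilks} also hold.
\end{thm}

\begin{proof}
The number of lineages at time $t$ is asymptotic to $\omega e^{bt}$, where $\omega>0$ almost surely.
So $L\sim\omega e^{bH}/b$ and $H/\log L\to1/b$.
Independently and with a fixed positive probability, each lineage alive at time $H-1$ has exactly three descendant leaves, with both splits in $(H-2/3,H-1/3)$.
These lineages give at least $cL$ disjoint tripods with probability tending to one.
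Their legs are independent with a common continuous law, so Lemma \ref{lem:alias}(i) applies.

A ball of radius $D$ lies within the first $2D+1$ units of time of the descendants of a lineage alive at an integer time.
The lengths of these subtrees have bounded second moments, and their expected number is $O(e^{bH})$.
The largest length is thus $O_P(e^{bH/2})=o_P(L)$, and the trees are diffuse.
\end{proof}

\begin{thm}[Coalescent point processes]
Let $\tree$ be a coalescent point process with $n\to\infty$ leaves, whose node ages have a fixed density on $[0,T]$.
The MLE is $\sqrt n$-consistent in every model.
The conclusions of Theorem \ref{thm:wilks} hold for every scrambling model, and in particular for Pagel's test.
\end{thm}

\begin{proof}
The ages $t_i$ of the most recent common ancestors of leaves $i$ and $i+1$ are independent and identically distributed.
Choose $0<s_1<s_2<s_3$ such that $(s_1,s_2)$ and $(s_3,T]$ both have positive probability.
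If $t_{4i+1},t_{4i+4}>s_3$ and $t_{4i+2},t_{4i+3}\in(s_1,s_2)$, then three consecutive leaves form a clade whose stem reaches age $s_3$.
By the law of large numbers, this gives at least $cn$ disjoint tripods, whose legs have a continuous limiting law.
Finally, $L\le nT$ and $H\le T$.
\end{proof}

\section{Practical implication}

For a binary trait, $\Lambda^*$ is the sum of the rates of gain and loss.
When both equal $\mu$ and $L\asymp n$, condition \eqref{eq:height} says that the expected number $\mu H$ of changes from the root to the farthest leaf stays below $(1/4-\eps)\log n$.
Under our assumptions, the usual standard errors and tests are then asymptotically correct whatever the shape of the tree.

On the trees of Theorem \ref{thm:fail}, the likelihood has two peaks of nearly equal height, one for each root state.
The MLE selects the wrong peak almost half of the time, and the curvature at that peak gives no warning.
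This is a reason to inspect the whole profile likelihood before reporting a directional trend.
Those trees are diffuse, so under Assumption \ref{as:alias} Pagel's test remains valid on them.

These results assume that the model is correct and that the number of changes on the tree is large.
They do not remove the concerns of \citet{maddison} about traits that changed only once.

\section{Discussion}

We have given conditions under which the standard likelihood methods for discrete traits are justified by a single observation per species.
Identifiability alone yields the optimal rate of convergence.
The limiting distribution also depends on whether uncertain ancestral states can imitate a change in the rates.
For the parameters of correlated evolution they cannot on diffuse trees.
For general parameters in scrambling models they cannot under \eqref{eq:height}, and the constant in that condition is the best possible.

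Several questions remain open.
Theorem \ref{thm:fail} does not say that all taller trees fail.
Its construction balances the size of a clade against its age, and we conjecture that for binary traits on ultrametric trees every failure involves such a balance in some large clade.
Our theorems do not cover Pagel's test on trees that are neither diffuse nor below the threshold.
Finally, Assumption \ref{as:tripod} excludes trees such as Kingman's coalescent, whose length lies mostly in very short edges.
Our verifications of \eqref{eq:crit} do not use that assumption, so the missing step for such trees is a substitute for Lemma \ref{lem:hell}.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:markov}}

Let $i<j$, and consider a branch below $r(B_j)$ that $B_j$ enters.
The point $r(B_i)$ is not deeper than $r(B_j)$.
If $B_i$ also entered this branch, it would contain an initial segment of it, and would share more than one point with $B_j$.
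So $r(B_j)$ separates $B_j$ from all earlier subtrees, and the Markov property applies. \qed

\subsection{Proof of Lemma \ref{lem:mom}}

(a) The coordinates of $S_B$ are compensated counts with bounded intensity.
So $S_B$ is centered and $\|S_B\|^2\le C|B|$.
As a conditional likelihood ratio, $W_B(u)$ has conditional mean one.
Write $W_B(u)=e^{u\cdot S_B-\zeta}$, where $0\le\zeta\le C|B||u|^2$.
This gives the exponential bound, and taking $|u|=(1+|B|)^{-1/2}$ gives the bounds on moments.
The last claim follows from these bounds and
\[
|W_B(u)-1-u\cdot S_B|\le\zeta+(u\cdot S_B-\zeta)^2e^{|u\cdot S_B|+\zeta}.
\]

(b) Let $W$ be the variable inside the expectation in \eqref{eq:Z}, and let $S(\theta)$ be the score $S_\tree$ computed at $\theta$.
The gradient of $\log W$ in $h$ is $S(\theta)/\sqrt L+O(1)$, and its higher derivatives are bounded.
So $\partial^\alpha W/W$ is a polynomial in $S(\theta)/\sqrt L$ with bounded coefficients.
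Part (a), applied at $\theta$, bounds its moments under $\Pf_\theta$.
Since $\partial^\alpha Z/Z=\E_\theta[\partial^\alpha W/W\mid Y]$, Jensen's inequality gives $\E[Z|\nabla\log Z|^m]\le C_m$ and $\E|\partial^\alpha Z|\le C_\alpha$ for all $\alpha$.
Sobolev's inequality turns the latter into uniform bounds on balls.

(c) Write $F(X_v)=\E[S_B\mid\mathcal G,X_v]$, and let $X'$ be a conditionally independent copy of $X_v$ given $\mathcal G$.
Then $\Pf(X'\ne X_v)\le2\delta$.
The quantity to be bounded equals $\frac12\|F(X_v)-F(X')\|^2$, which is at most $2\|S_B\|_4^2(2\delta)^{1/2}$. \qed

\subsection{Proof of Lemma \ref{lem:expand}}

We first show that the conditional means of the $\Delta_j$ are negligible.
Let $\bar A$ consist of $A$ and the most recent common ancestors of its points, so that $\#\bar A\le2(M+1)$.
The path from a point of $\bar A$ to its nearest ancestor in $\bar A$ lies within one piece.
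Now $\E[S_{B_j}\mid X_{\bar A}]$ is the score of $X_{\bar A}$ for a change of the rates on $B_j$ alone.
It is therefore a sum of terms $\nabla\log P_\theta(t)(x,y)$, one for each such path in $B_j$.

Each term is bounded in $L^2$, uniformly in $t$.
For $t\le1$ this follows from Lemma \ref{lem:mom}(a).
For $t\ge1$ the entries of $P(t)$ are bounded below.
The derivative $\int_0^tP(s)\dot QP(t-s)\,ds$ in a direction $\dot Q$ is bounded, because the rows of $\dot Q$ sum to zero and so $\dot QP(s)$ decays exponentially.
Consequently
\[
\sum_j\|\E[\Delta_j\mid X_A]\|\le CM/\sqrt L\to0 .
\]

Given $X_A$, the histories on the pieces are independent, and so are the $\Delta_j$.
Lemma \ref{lem:mom}(a) gives $\sum_j\E|\Delta_j|^4\le C/M$.
Hence $\|V-K\|^2\le C/M$, and Lyapunov's theorem, applied conditionally on $X_A$, gives \eqref{eq:clt}.

The histories on the pieces are also independent given $(Y,X_A)$. With $u=h/\sqrt L$,
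\[
\E[W_\tree(u)\mid Y,X_A]=\prod_j(1+h\cdot\Delta_j+e_j),\qquad e_j=\E[W_{B_j}(u)-1-u\cdot S_{B_j}\mid Y,X_A].
\]
By Lemmas \ref{lem:markov} and \ref{lem:mom}(a), both $\|\sum e_j\|^2$ and $\sum\|e_j\|^2$ are $O(1/M)$.
Also $\max_j|\Delta_j|\to0$ in probability.
Expanding the logarithm shows that the product equals $e^{h\cdot\Delta-h^\top Vh/2}+o_P(1)$.
Both the product and this exponential are bounded in $L^2$, so their difference tends to zero in $L^1$.
Finally, $\nu_\theta/\nu\to1$ uniformly, and conditioning on $Y$ gives \eqref{eq:mix}. \qed

\subsection{Proof of Lemma \ref{lem:mixing}}

For a positive matrix $R$, Birkhoff's coefficient is
\[
\tau(R)=\frac{1-\sqrt\phi}{1+\sqrt\phi},\qquad \phi=\min_{x,x',y,y'}\frac{R_{xy}R_{x'y'}}{R_{xy'}R_{x'y}} .
\]
It is unchanged by transposition and by multiplication with positive diagonal matrices.
It satisfies $\tau(RR')\le\tau(R)\tau(R')$ \citep[Chapter 3]{seneta}.
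If $R$ is stochastic, every eigenvalue other than the simple eigenvalue $1$ has modulus at most $\tau(R)$ \citep{hopf}.
As $t\to0$, all entries of $P(t)$ are at least $\underline qt-o(t)$, so $\tau(P(t))\le1-2\underline qt+o(t)$.
Submultiplicativity then gives $\tau(P(t))\le e^{-2\underline qt}$ for all $t>0$.

By adding the points of $A$ to $O$ one at a time, we may assume that $A=\{a\}$.
The case $a\in B$ is trivial.
Otherwise let $b$ be the point of $B$ nearest to $a$.
Since $b$ separates $B$ from $a$, we may replace $f$ by $\E[f\mid X_O,X_b]$.
It thus suffices to bound the maximal correlation of $X_a$ and $X_b$ given $X_O$.
This correlation is zero if $O$ meets the path from $a$ to $b$.
If not, the conditional joint law is a product of positive diagonal matrices and of matrices $P(t_i)$ or $P(t_i)^\top$, with $\sum t_i=d(a,b)$.
So both conditional kernels, from $X_a$ to $X_b$ and from $X_b$ to $X_a$, have coefficient at most $e^{-2\underline q\,d(a,b)}$.
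The squared maximal correlation is the second eigenvalue of their product, and the bound follows. \qed

\subsection{Proof of Lemma \ref{lem:alias}}

The derivative of $P_\theta(t)P(t)^{-1}$ at $\theta^*$, in a direction that changes $Q$ by $\dot Q$, is
\[
F(t)=\int_0^te^{sQ}\dot Qe^{-sQ}\,ds .
\]
If $Q$ is reversible, it is diagonalizable with real eigenvalues.
In an eigenbasis, $F(t)$ is obtained by multiplying each entry of $\dot Q$ by a positive number.
So $|F(t)|\ge c|\dot Q|$ on $[\underline d,\overline d]$, and Taylor's formula proves (iii).

For (i) and (ii), suppose that the assumption fails.
Along a subsequence there are then $\theta_n\ne\theta^*$ for which the average is $o(|\theta_n-\theta^*|)$.
We may assume that $\theta_n\to\theta$, that the directions of $\theta_n-\theta^*$ converge, and that the empirical laws of the legs converge to a law with support $E\subset[\underline d,\overline d]$.
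If $\theta\ne\theta^*$, then $P_\theta(t)P(t)^{-1}\in\mathcal D$ for all $t\in E$.
If $\theta=\theta^*$, then $F$ vanishes on $E$ for some $\dot Q\ne0$.

In case (i), $E$ is infinite and $\mathcal D$ is finite.
So the analytic function $P_\theta(t)P(t)^{-1}$, or $F(t)$, is constant.
Its derivative at $t=0$ is $Q_\theta-Q$, or $\dot Q$, which is a contradiction.
In case (ii), $Q$ is reversible, so $F$ cannot vanish.
The only element of $\mathcal D$ with positive determinant is the identity, and a $2\times2$ matrix $P_\theta(t)$ with $t>0$ determines both rates.
So $\theta\ne\theta^*$ is impossible as well. \qed

\end{document}
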